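# The Price of Dependence: Learning Linear Predictors with Markovian Data Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clara and Mash'al showed that gradient descent with independent random data weights essentially inherits the risk of a weighted least squares estimator. We determine how far this extends to dependent weights. Consider a normalized design with $d\ge3$ features on which every weighted least squares estimator has risk at most $R$. If mini-batches are reused with any fixed positive probability, the worst-case asymptotic risk jumps from order $R$ to order $R^{d-1}$. No sequence of bounded weights does worse, even if chosen adaptively. For Markovian weights with uniform marginals, step-size $\alpha$ and relaxation time $T$, the worst case has order $\min\{(1+\alpha T)R,\,R^{d-1}\}$. The lower bounds use $2d-2$ data points and persist under averaging of the iterates. We also find the worst-case diameter of the stationary distribution under independent weights.

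## 1 Introduction

Mini-batching and importance sampling are both instances of gradient descent with random data weights. For a linear model with design $X\in\mathbb R^{n\times d}$ and labels $Y$, the recursion reads
$$\hat w_{k+1}=\hat w_k+\alpha X^\top D_k^2\,(Y-X\hat w_k),\tag{1}$$
with random diagonal matrices $D_k$. Clara and Mash'al [CM25] analyze (1) for independent and identically distributed $D_k$. Their Theorem 4.1 ties the asymptotic risk of the iterates to that of the weighted least squares estimator with weights $M_2=\mathbb E[D_k^2]$. In this sense, a sampling scheme can be judged by its marginal weights.

Weights are often dependent, for instance when a mini-batch is used again while the next one loads [CPSD19]. Dependent weightings are left for future work in [CM25, Section 5]. One might hope that weak dependence only alters the effective weights, so that the iterates remain safe whenever *every* weighted least squares estimator is accurate.

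We show that this fails from dimension three onward, and we find the order of the failure. Normalize $\|X\|=1$ and $\|D_k\|\le1$, and fix $\alpha\in(0,2)$, $d\ge3$ and $n\ge2d-2$. Consider all designs whose weighted least squares estimators have risk at most $R$, and all Markovian weightings with relaxation time at most $T$. For large $R$,
$$\text{worst-case asymptotic risk}\ \asymp\ \begin{cases}R&\text{for independent weights }(T=1),\\ R^{d-1}&\text{for every fixed }T>1,\\ \min\{(1+\alpha T)R,\ R^{d-1}\}&\text{if the marginal weights are uniform.}\end{cases}\tag{2}$$
The constants in the last line do not depend on $T$. Biased sampling alone, or a bounded relaxation time alone, thus leaves the risk at order $R$. Together they can be as harmful as an adversary who picks every weight after seeing the noise.

Section 2 introduces the benchmark $R$ and treats independent weights. Section 3 contains the upper bounds. Section 4 gives the matching examples and applies them to the Wasserstein estimate of [CM25]. Section 5 discusses what remains open. All proofs are in the appendices.

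### 1.1 Related Work

For a fixed design, weighted least squares solutions are bounded uniformly in the diagonal weights [Dik74, Ste89, Tod90]. They are convex combinations of the solutions of square subsystems [BT90]. This supplies our benchmark.

Markovian data are known to bias constant step-size stochastic gradient descent [BJN+20]. For linear stochastic approximation, the bias has been expanded in the step-size and bounded in terms of the mixing time [HCX22, DMNS22, LNS25]. These analyses take the step-size small relative to the curvature and the inverse mixing time. Lower bounds that are linear in the mixing time appear in [BJN+20, SCA26]. Our results cover all $\alpha\in(0,2)$ and all relaxation times. To our knowledge, both the jump at $T=1$ and the saturation at $R^{d-1}$ are new.

Several steps on one batch effectively minimize a distorted quadratic loss [CK20]. Similarly, the mean of block Kaczmarz iterates solves a least squares problem with non-diagonal weights [GHL25]. Our Lemma 4.1 is a version of these observations, derived from conditional mean equations like those in [HCX22]. The failure example in [GHL25] has a limit that is an average of solutions of square subsystems, so it stays within our benchmark. Our examples exceed the benchmark by an unbounded factor.

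Successive projections onto finitely many affine subspaces remain bounded in any order [ADW84, Mes96]. Explicit estimates and extensions are given in [Mes96, AH05, BT26, RC26]. Our upper bound uses an induction over subspaces in the spirit of this literature. It allows simultaneous updates with arbitrary bounded weights, and we prove that its exponent is optimal. We know of no earlier matching lower bound in general dimension.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the smallest singular value. The standard unit vectors are $e_1,\dots,e_d$ and the rows of $X$ are $x_1,\dots,x_n$. A *basis* $B$ is a set of $d$ linearly independent rows, and $X_B$ is the corresponding submatrix. Expectation over the weights alone is denoted by $\mathbb E_D$. The symbol $\asymp$ means equality up to positive constant factors.

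## 2 Weighted Least Squares as a Benchmark

The recursion (1) does not move along $\ker(X)$, so we take $X$ to have rank $d\ge2$. Statements about risk refer to the model
$$Y=Xw_*+\varepsilon,\qquad \mathbb E[\varepsilon]=0,\qquad \mathrm{Cov}(\varepsilon)=I_n,$$
with deterministic $\hat w_1$ and with $\varepsilon$ independent of the weights.

### 2.1 The Worst Fixed Weighting

For a positive definite diagonal matrix $M$, let $L_M=(X^\top MX)^{-1}X^\top M$. The weighted least squares estimator $L_MY$ has risk $\mathbb E\|L_MY-w_*\|^2=\|L_M\|_F^2$. Define
$$R(X)=\sup_M\|L_M\|_F^2,\qquad \kappa(X)=\frac{\|X\|_F^2\,R(X)}{d^2}.$$
The following lemma is classical [Dik74, BT90].

**Lemma 2.1.** *We have $R(X)=\max_B\|X_B^{-1}\|_F^2$, with the maximum taken over all bases. Moreover, $R(X)\ge\mathrm{Tr}\big((X^\top X)^{-1}\big)$ and $\kappa(X)\ge1$.*

The quantity $\kappa(X)$ is a scale-invariant condition number. If $\|X\|=1$, it lies between $R(X)/d^2$ and $R(X)/d$.

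### 2.2 Independent Weightings

Throughout, we impose Assumption 3.5 of [CM25], with the bound on the weights normalized to one.

**Assumption 2.2.** *The weights satisfy $\|D_k\|\le1$, and $\gamma=\alpha\|X\|^2$ lies in $(0,2)$.*

We compare the iterates with the benchmark through the *inflation factor*
$$\mathcal I=\frac1{R(X)}\limsup_{k\to\infty}\mathbb E\|\hat w_k-w_*\|^2.$$
For independent weights and sufficiently small step-sizes, [CM25, Theorem 4.1] bounds $\mathcal I$ independently of the conditioning. Such a bound holds for all step-sizes in Assumption 2.2.

**Lemma 2.3.** *If the $D_k$ are independent and identically distributed and $M_2$ is non-singular, then $\mathcal I\le1+2n\gamma/(2-\gamma)$.*

## 3 Risk Analysis for Generic Dependent Weightings

### 3.1 Arbitrary Sequences of Weights

Our first bound is deterministic. It therefore covers weights that depend on the labels and on all earlier iterates. Put $K_\gamma=12/(2-\gamma)$.

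**Theorem 3.1.** *For every sequence of weights satisfying Assumption 2.2, every $w\in\mathbb R^d$ and every $k\ge1$,*
$$\|\hat w_k-w\|^2\le\|\hat w_1-w\|^2+55\,K_\gamma^{2d}\,\kappa(X)^{d-2}\,R(X)\,\|Y-Xw\|^2.$$

Taking $w=w_*$ shows that, for $d=2$, dependence costs a factor that does not involve the conditioning. Each further dimension costs at most a factor of order $\kappa(X)$.

### 3.2 Markovian Weightings

A weighting is *Markovian* if $D_k=D(J_k)$ for a stationary Markov chain $(J_k)$ and $M_2=\mathbb E[D_k^2]$ is non-singular. Let $\pi$ be the stationary law, and let $\lambda<1$ be the norm of the transition operator on the centered functions in $L^2(\pi)$. The *relaxation time* is $1/(1-\lambda)$. It equals one exactly when the $J_k$ are independent.

A weighting is *uniform* if $M_2=mI$ with $m\ge1/n$. This includes every mini-batch scheme in which all data points have the same inclusion probability.

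**Theorem 3.2.** *A Markovian weighting with relaxation time at most $T$ satisfies*
$$\limsup_{k\to\infty}\mathbb E\|\hat w_k-w_*\|^2\le\min\left\{55\,n\,K_\gamma^{2d}\,\kappa(X)^{d-2}R(X),\ \ \frac{164\,nd\,(1+\gamma T)}{(2-\gamma)^2\,\sigma_{\min}(X^\top M_2X)}\right\}.$$

Fix $n$, $d$ and $\gamma$. Let $\mathcal I(\kappa,T)$ be the supremum of $\mathcal I$ over designs with $\kappa(X)\le\kappa$ and Markovian weightings with relaxation time at most $T$. Let $\mathcal I_{\rm unif}(\kappa,T)$ be the same supremum over uniform weightings. Both are at least one, as full-batch descent on the identity matrix padded with zero rows shows. Lemma 2.3 then gives $\mathcal I(\kappa,1)\asymp1$.

## 4 Lower Bounds from Specific Weightings

### 4.1 Reusing Mini-Batches

Partition the data into batches $(X_j,Y_j)$, and let $D(j)$ select batch $j$. Fix probabilities $\pi_j>0$ summing to one and reuse probabilities $\eta_j\in[0,1)$. After a step on batch $j$, the *reuse chain* keeps this batch with probability $\eta_j$. Otherwise it draws a batch from the law $\nu_l\propto\pi_l(1-\eta_l)$. We start the chain from $\pi$ and write
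$$s_j=\frac{\alpha\eta_j}{1-\eta_j}.$$
Any values $s_j\ge0$ can be realized at any step-size.

**Lemma 4.1.** *The reuse chain is reversible with respect to $\pi$ and has relaxation time at most $1+\max_js_j/\alpha$. Let $w\in\mathbb R^d$, let vectors $r_j$ satisfy*
$$\sum_j\pi_jX_j^\top r_j=0,\tag{3}$$
*and define*
$$z_j=w+s_jX_j^\top r_j,\qquad y_j=X_jz_j+r_j,\qquad \bar z=\sum_j\pi_jz_j.\tag{4}$$
*Write $y\in\mathbb R^n$ for the vector with blocks $y_j$.*

*(a) If $Y=y$, then $\mathbb E_D[\hat w_k]\to\bar z$ for every initialization.*

*(b) If $y\ne0$, then in the statistical model $\liminf_k\mathbb E\|\hat w_k-w_*\|^2\ge\|\bar z\|^2/\|y\|^2$. The same holds for the averages $k^{-1}\sum_{l\le k}\hat w_l$.*

Equations (3) and (4) say that $w$ solves a least squares problem with the block weights $\pi_j(I+s_jX_jX_j^\top)^{-1}$. These are not diagonal, so Lemma 2.1 does not control $w$.

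### 4.2 Biased Sampling

For $0<\delta\le1/2$, take the $d-1$ batches $\{a_j,b_j\}$, $j=2,\dots,d$, with rows
$$a_j=e_1+\delta e_j,\qquad b_2=e_1,\qquad b_j=e_1+e_{j-1}\quad(j\ge3).\tag{5}$$

**Theorem 4.2.** *Let $d\ge3$, $n\ge2d-2$, $\gamma\in(0,2)$, $T>1$ and $\kappa\ge176$, and put $\omega=\min\{1,\gamma(T-1)/d\}$. Then*
$$\frac1{22d}\left(\frac{\omega^2\kappa}{6400}\right)^{d-2}\le\mathcal I(\kappa,T)\le55\,n\,K_\gamma^{2d}\,\kappa^{d-2}.$$
*The lower bound holds on the design (5), for a chain that reuses every batch with the same probability $1-1/T$. It also holds for the averaged iterates. On this design, every weighted least squares estimator has at most $11d$ times the risk of ordinary least squares.*

The exponent of $\kappa$ therefore jumps from $0$ to $d-2$ as soon as $T$ exceeds one. The base is also sharp, uniformly in the dimension. If $\gamma\le1$, $T\ge1+d/\gamma$ and $n\le2^d$, the theorem gives
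$$(c\kappa)^{d-2}\le\mathcal I(\kappa,T)\le(C\kappa)^{d-2}$$
with absolute constants $c,C>0$.

Informally, the example works as follows. An error in coordinate $j-1$ creates a residual on $b_j$, so a step on batch $j$ displaces the first coordinate. If the batch is used again, $a_j$ sees this displacement and attributes it to coordinate $j$, at the exchange rate $1/\delta$. Later batches are sampled much less often than earlier ones, so they cannot repair the earlier errors. The amplification occurs $d-2$ times.

### 4.3 Uniform Sampling

The previous example uses very small sampling probabilities. By Theorem 3.2, this is unavoidable when $T$ is bounded. Under uniform sampling, unequal reuse probabilities can play the same role. For $0<\delta\le\theta\le1/2$, take the batches $\{a_j,b_j\}$ with
$$a_j=e_1+\delta e_j,\qquad b_2=e_1,\qquad b_j=(1-\theta)e_1+\delta(e_j-e_{j-1})\quad(j\ge3).\tag{6}$$

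**Theorem 4.3.** *Let $d\ge3$ and $n\ge2d-2$. There are constants $c_d,C_{n,d}>0$ such that, for all $\gamma\in(0,2)$, $T\ge1$ and $\kappa\ge1$,*
$$c_d\min\{1+\gamma T,\kappa^{d-2}\}\le\mathcal I_{\rm unif}(\kappa,T)\le\frac{C_{n,d}}{(2-\gamma)^{2d}}\min\{1+\gamma T,\kappa^{d-2}\}.$$
*The lower bound holds for reversible chains, and also for the averaged iterates.*

The design in the proof depends on $\gamma$ and $T$ only through $\gamma(T-1)$. After rescaling $X$, we can thus take the step-size so small that every hypothesis of [CM25, Theorem 4.1] holds except independence.

Both designs have $\|X\|\ge1$ and $R(X)\ge1/(2\delta^2)$, and the proofs take $\delta^{-2}$ proportional to $\kappa$. Rescaling to $\|X\|=1$ turns the two theorems and Lemma 2.3 into (2). Where the inflation factor has order one, a diagonal design gives the lower bound in (2).

### 4.4 The Stationary Distribution under Independent Weights

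We now return to the setting of [CM25], with fixed labels, independent and identically distributed weights, and non-singular $M_2$. Let $\hat w=L_{M_2}Y$. Write $\hat\mu_k$ for the law of $\hat w_k$ and $\mathcal S$ for the support of the stationary law $\hat\mu_\infty$.

Theorem 3.6 of [CM25] states a Wasserstein bound of the form $\mathcal W_q(\hat\mu_k,\hat\mu_\infty)\le C_3\exp(-ck/q)$, with an unspecified $C_3$ that is independent of $q$. Taking $k=1$ and $q\to\infty$ shows that $C_3\ge\mathrm{diam}(\mathcal S)/2$. The next result shows that this diameter is finite and determines its worst-case order.

**Theorem 4.4.** *(a) The support $\mathcal S$ lies in the ball around $\hat w$ with squared radius $55K_\gamma^{2d}\kappa(X)^{d-2}R(X)\|Y-X\hat w\|^2$.*

*(b) Let $d\ge3$ and $\kappa\ge10^6$. There are data $(X,Y)$ with $n=2d-2$ and $\kappa(X)\le\kappa$ such that, for independent uniform sampling of the batches (5) and every $\gamma\in(0,2)$,*
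$$\mathrm{diam}(\mathcal S)^2\ge\frac1{88d}\Big(\frac\kappa{1600}\Big)^{d-2}R(X)\,\|Y-X\hat w\|^2>0.$$

No choice of $C_3$ can therefore be polynomial in both the condition number and the dimension, however small the step-size.

## 5 Discussion and Outlook

Under independence, the marginal weights govern the risk of (1). Without it, even the worst fixed weighting can understate the risk by a factor of order $\kappa^{d-2}$. Theorem 3.2 suggests a safeguard. Mixing an importance sampling law with the uniform law, as in the partially biased sampling of [NSW14], bounds $M_2$ from below. The inflation factor is then at most linear in the relaxation time.

Our results concern worst-case designs and constant step-sizes, and they do not show that typical designs behave this way. The constants in Theorem 4.3 are not sharp in $n$ and $d$. For biased sampling, we have not determined the transition when $\gamma(T-1)$ tends to zero as $\kappa$ grows. The optimal exponent for $d<n<2d-2$ is also open.

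## A Proofs for Section 2

In all appendices we write
$$g=2-\gamma,\qquad W_k=\alpha D_k^2,\qquad A_k=X^\top W_kX,\qquad \Pi_{k,l}=(I-A_k)\cdots(I-A_l),$$
where empty products equal $I$. Unrolling (1) gives
$$\hat w_{k+1}-w_*=\Pi_{k,1}(\hat w_1-w_*)+H_k\varepsilon,\qquad H_k=\sum_{l=1}^k\Pi_{k,l+1}X^\top W_l.\tag{7}$$
For Markovian weightings, the first term vanishes in $L^2$ by Lemma D.2. The asymptotic risk is therefore independent of $\hat w_1$.

Replacing $(X,\alpha,\hat w_k,w_*)$ by $(X/c,\,c^2\alpha,\,c\hat w_k,\,cw_*)$ preserves (1), $\gamma$ and $\kappa(X)$, and multiplies $R(X)$ by $c^2$. In Appendices A, B and D we may thus assume $\|X\|=1$. Then $0\preceq W_k\preceq\gamma I$ and $0\preceq A_k\preceq\gamma I$.

### A.1 Proof of Lemma 2.1

Cramer's rule and the Cauchy–Binet formula give, for every $y$,
$$L_My=\sum_B\lambda_BX_B^{-1}y_B,\qquad \lambda_B=\frac{\det(X_B)^2\prod_{i\in B}M_{ii}}{\det(X^\top MX)},\qquad\sum_B\lambda_B=1.$$
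Convexity yields $\|L_M\|_F\le\max_B\|X_B^{-1}\|_F$. Letting the weights outside a fixed basis tend to zero shows that the supremum equals this maximum. The choice $M=I$ gives the trace bound. Finally, $\mathrm{Tr}(X^\top X)\,\mathrm{Tr}\big((X^\top X)^{-1}\big)\ge d^2$ by the Cauchy–Schwarz inequality. ∎

### A.2 Proof of Lemma 2.3

Let $\hat w=L_{M_2}Y$, $r=Y-X\hat w$ and $\xi_l=X^\top W_lr$. The normal equations give $\mathbb E_D[\xi_l]=0$, and
$$\hat w_{k+1}-\hat w=\Pi_{k,1}(\hat w_1-\hat w)+Z_k,\qquad Z_k=\sum_{l=1}^k\Pi_{k,l+1}\xi_l.\tag{8}$$
The first term vanishes in $L^2$ by Lemma D.2.

Fix a unit vector $v$ and set $v_l=\Pi_{k,l+1}^\top v$, which depends only on $D_{l+1},\dots,D_k$. The variables $v_l^\top\xi_l$ are thus centered and uncorrelated under $\mathbb E_D$. We have $v_{l-1}=(I-A_l)v_l$ and $(I-A_l)^2\preceq I-gA_l$, so
$$(v_l^\top\xi_l)^2\le(r^\top W_lr)(v_l^\top A_lv_l)\le\frac{\gamma\|r\|^2}{g}\big(\|v_l\|^2-\|v_{l-1}\|^2\big).$$
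Summing over $l$ and over an orthonormal basis of vectors $v$ gives $\mathbb E_D\|Z_k\|^2\le d\gamma\|r\|^2/g$.

Since $\mathrm{Tr}(XL_{M_2})=d$,
$$\mathbb E\|r\|^2=\|I-XL_{M_2}\|_F^2=n-2d+\|XL_{M_2}\|_F^2\le n+R(X).$$
As $\mathbb E_D[Z_k]=0$, the asymptotic risk is at most $R(X)+d\gamma(n+R(X))/g$. Dividing by $R(X)\ge d$ and using $d\le n$ proves the claim. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Set $y=Y-Xw$. If $y=0$, the claim follows from $\|I-A_k\|\le1$. Otherwise we may assume $\|y\|=1$ by homogeneity. One step of (1) maps $u=\hat w_k-w$ to
$$u'=u-\Delta,\qquad \Delta=X^\top Wr,\qquad r=Xu-y,$$
where $W=W_k$. We construct a potential that no such step increases.

**The potential.** Let $\mathcal V$ be the finite family of subspaces spanned by rows of $X$, including $\{0\}$. Let $Q_V$ be the orthogonal projection onto $V^\perp$. Put $\rho_{\{0\}}=1$ and, by induction on the dimension,
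$$\rho_{V'}=K_\gamma\max_{(V,i)}\frac{\max\{1,\|x_i\|\rho_V\}}{\|Q_Vx_i\|}.\tag{9}$$
The outer maximum runs over $V\in\mathcal V$ and $x_i\notin V$ with $V'=V+\mathrm{span}(x_i)$. Every such pair has $\rho_{V'}\ge\rho_V$, so $1\le\rho_V\le\rho_{\mathbb R^d}$ for all $V\in\mathcal V$. Define
$$\Phi(u)=\max_{V\in\mathcal V}\big(\rho_V^2+\|Q_Vu\|^2\big).$$
Then $\|u\|^2\le\Phi(u)\le\|u\|^2+\rho_{\mathbb R^d}^2$.

**Monotonicity.** We show that $\Phi(u')\le\Phi(u)$. Let $V$ attain the maximum in $\Phi(u')$, and write $Q=Q_V$, $\rho=\rho_V$ and $\mathcal E=r^\top Wr$.

Suppose first that $g\sqrt{\mathcal E}\ge4\rho$. Lemma D.1, together with $\rho\ge1$ and $g\le2$, gives
$$\|u\|^2-\|u'\|^2\ge\sqrt{\mathcal E}\,\big(g\sqrt{\mathcal E}-3\big)\ge\rho^2.$$
Hence $\Phi(u)\ge\|u\|^2\ge\|u'\|^2+\rho^2\ge\Phi(u')$.

Suppose now that $g\sqrt{\mathcal E}<4\rho$. Lemma D.1 gives $\|\Delta\|\le6\rho/g$. Comparing $V$ with $\{0\}$ in the maximum gives $\|u'-Qu'\|\le\rho$.

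Take a row $x_i\notin V$, and set $V'=V+\mathrm{span}(x_i)$, $h=\|Qx_i\|$ and $m=\max\{1,\|x_i\|\rho\}$. Comparing $V$ with $V'$ gives
$$\frac{(x_i^\top Qu')^2}{h^2}=\|Qu'\|^2-\|Q_{V'}u'\|^2\ge\rho_{V'}^2-\rho^2\ge(\rho_{V'}-\rho)^2.$$
By (9), it follows that $|x_i^\top Qu'|\ge K_\gamma m-m\ge10m/g$. On the other hand,
$$|r_i-x_i^\top Qu'|=|x_i^\top(u'-Qu')+x_i^\top\Delta-y_i|\le m+\frac{6m}g+m\le\frac{10m}g.$$
Thus $r_i\cdot x_i^\top Qu'\ge0$. For rows $x_i\in V$ this product is zero. Since $W$ is diagonal and non-negative,
$$\Delta^\top Qu'=\sum_iW_{ii}\,r_i\,x_i^\top Qu'\ge0.$$
Therefore $\|Qu\|=\|Qu'+Q\Delta\|\ge\|Qu'\|$, and again $\Phi(u)\ge\Phi(u')$.

Iterating yields $\|\hat w_k-w\|^2\le\|\hat w_1-w\|^2+\rho_{\mathbb R^d}^2$.

**The size of $\rho_{\mathbb R^d}$.** Follow maximizing pairs in (9) from $\mathbb R^d$ down to $\{0\}$. This produces an ordered basis, which we relabel $x_1,\dots,x_d$. Let $h_j$ be the distance from $x_j$ to $\mathrm{span}(x_1,\dots,x_{j-1})$. Let $l$ be the largest index at which the inner maximum in (9) equals one. Such an index exists because $\|x_1\|\le1$. Then
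$$\rho_{\mathbb R^d}\le K_\gamma^d\,\frac1{h_l}\prod_{j>l}\frac{\|x_j\|}{h_j}.\tag{10}$$

If $l=1$, exchange $x_1$ and $x_2$. This preserves the area $h_1h_2$ and all later $h_j$. The old value of $\|x_2\|/(h_1h_2)$ equals the new value of $1/h_2$. Hence (10) always holds for some ordered basis $B$ with $l\ge2$.

Gram–Schmidt writes $X_B$ as a triangular matrix with diagonal $(h_j)$ times an orthogonal matrix. Thus $\sum_jh_j^{-2}\le\|X_B^{-1}\|_F^2\le R(X)$. In particular $1/h_l\le\sqrt{R(X)}$, and the Cauchy–Schwarz inequality gives $\sum_j\|x_j\|/h_j\le d\sqrt{\kappa(X)}$.

Every ratio $\|x_j\|/h_j$ is at least one. For $d\ge3$, the inequality of arithmetic and geometric means therefore gives
$$\prod_{j>l}\frac{\|x_j\|}{h_j}\le\prod_{j=3}^d\frac{\|x_j\|}{h_j}\le\left(\frac{d\sqrt{\kappa(X)}}{d-2}\right)^{d-2}\le\exp(2)\,\kappa(X)^{(d-2)/2}.$$
For $d=2$ the product is empty. Squaring (10) and using $\exp(4)<55$ completes the proof. ∎

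### B.2 Proof of Theorem 3.2

By (7), we may take $\hat w_1=w_*$. The first bound is then Theorem 3.1 with $w=w_*$ and $\mathbb E\|\varepsilon\|^2=n$.

For the second, let $N$ be as in Lemma D.2 and put $m=\lceil N\rceil\le2N$. Split the steps $1,\dots,k$ into blocks of length $m$, numbered $l=0,1,\dots$ backward from $k$. The earliest block may be shorter.

Let $\zeta_l$ be the error that block $l$ produces when started from zero error. By Lemma D.1, $\|\zeta_l\|^2\le m\gamma\|\varepsilon\|^2/g$ for every realization of the weights. By linearity,
$$H_k\varepsilon=\sum_l\Pi_{k,k-lm+1}\,\zeta_l.$$
Minkowski's inequality, stationarity and Lemma D.2 now give
$$\big(\mathbb E_D\|H_k\varepsilon\|^2\big)^{1/2}\le\|\varepsilon\|\sqrt{\frac{dm\gamma}g}\,\sum_{l\ge0}\exp(-l/4).$$
The square of the last sum is below $20.5$. The risk is thus at most
$$\frac{41\,nd\,N\gamma}g=\frac{41\,nd\,(1/g+2\gamma T)}{g\,\sigma_{\min}(X^\top M_2X)}.$$
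Since $1/g+2\gamma T\le4(1+\gamma T)/g$, the claim follows. ∎

## C Proofs for Section 4

Here the designs are not normalized. If $n>2d-2$, we add zero rows to batch $2$, with zero entries in $r_2$. This changes none of the computations. Both (5) and (6) satisfy $\|X\|^2\le\|X\|_F^2\le4d$, so $\alpha\ge\gamma/(4d)$. We also use that row $j$ of $X_B^{-1}$ is the coefficient vector of $e_j$ in the basis $B$.

### C.1 Proof of Lemma 4.1

The transition matrix is $P_{jl}=\eta_j1_{\{j=l\}}+(1-\eta_j)\nu_l$, and $\pi_jP_{jl}$ is symmetric. On $L^2(\pi)$, the operator $P$ is $\mathrm{diag}(\eta)$ plus a positive semi-definite operator of rank one. Its eigenvalues are therefore non-negative. By interlacing, the second largest is at most $\max_j\eta_j$. Since $1/(1-\eta_j)=1+s_j/\alpha$, this bounds the relaxation time.

(a) Let $m_k(j)=\mathbb E_D[\hat w_k\mid J_k=j]$. Given $J_k$, the next state is independent of $\hat w_{k+1}$. Reversibility then yields
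$$m_{k+1}(j)=\sum_lP_{jl}\Big(m_k(l)+\alpha X_l^\top\big(y_l-X_lm_k(l)\big)\Big).$$
If $m_k(l)=z_l$ for all $l$, the bracket equals $w+\alpha X_l^\top r_l/(1-\eta_l)$. Its average under $\nu$ is $w$, by (3). Hence $m_{k+1}(j)=w+s_jX_j^\top r_j=z_j$.

The iterates started from $z_{J_1}$ thus have mean $\bar z$ at all times. They differ from the iterates started at $\hat w_1$ by $\Pi_{k,1}(z_{J_1}-\hat w_1)$, which vanishes in $L^2$ by Lemma D.2.

(b) By (7) and the assumptions on $\varepsilon$,
$$\mathbb E\|\hat w_{k+1}-w_*\|^2\ge\mathbb E\|H_k\|_F^2\ge\frac{\|\mathbb E_D[H_ky]\|^2}{\|y\|^2}.$$
The vector $H_ky$ is the iterate with labels $y$ started from zero, so its mean tends to $\bar z$ by (a). The same argument applies to averages of the $H_k$. ∎

### C.2 Proof of Theorem 4.2

The upper bound is part of Theorem 3.2. For the lower bound we use the design (5).

**Conditioning.** For $2\le j<d$, the rows involving $e_j$ are $a_j$ and $b_{j+1}$. Only $a_d$ involves $e_d$. A basis contains a row from each of these $d-1$ disjoint groups. Its remaining row is either $b_2$ or completes a pair $\{a_j,b_{j+1}\}$. Accordingly,
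$$e_1=b_2\qquad\text{or}\qquad e_1=\frac{a_j-\delta b_{j+1}}{1-\delta}.$$
The coefficient vector of $e_1$ thus has norm at most $\sqrt5$. For $j\ge2$, we have $e_j=(a_j-e_1)/\delta$ or $e_j=b_{j+1}-e_1$, with coefficient norm at most $(1+\sqrt5)/\delta$. Lemma 2.1 gives
$$R(X)\le11d/\delta^2,\qquad\kappa(X)\le44/\delta^2.\tag{11}$$
Ordinary least squares has risk at least $1/(X^\top X)_{dd}=\delta^{-2}$. This proves the last claim of the theorem.

**Residuals.** Let all $s_j$ equal some $s>0$, and put $\beta=s/(1+2s)$. We apply Lemma 4.1 with $w_1=0$, $w_2=1/\delta$ and $r_j=(p_j,-q_j)$, so that $X_j^\top r_j=p_ja_j-q_jb_j$. For $j\ge3$, the condition $y_j=0$ in (4) reads
$$w_{j-1}=(1+2s)q_j-sp_j,\qquad \delta w_j=sq_j-(1+s+s\delta^2)p_j.\tag{12}$$
Impose $p_j=\beta q_j/2$ for $3\le j<d$, and $p_d=0$. Given $w_{j-1}>0$, the first equation determines $q_j\ge w_{j-1}/(1+2s)$. The second determines $w_j$, with $\delta w_j\ge sq_j/2\ge\beta w_{j-1}/2$. By induction, (12) holds for all $j\ge3$, and
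$$w_d\ge\frac1\delta\Big(\frac\beta{2\delta}\Big)^{d-2}.\tag{13}$$

**Sampling probabilities.** Take $p_2>0$ and define the positive probability vector $\pi$ by
$$\pi_{j+1}q_{j+1}=\pi_j\,\delta p_j,\qquad 2\le j<d.$$
These equations are coordinates $2,\dots,d-1$ of (3). Coordinate $d$ holds because $p_d=0$. Coordinate $1$ reads $\sum_j\pi_j(p_j-q_j)=0$ and determines $q_2$.

The ratios $\pi_j/\pi_2$ for $j\ge3$ are proportional to $p_2$, and hence so is $q_2$. As $p_2\to0$, we get $r_2\to0$ and $y_2\to X_2w=(1,0)$. Fix $p_2$ so small that $0<\|y\|^2\le2$. Since all $s_j$ agree, (3) gives $\bar z=w$.

**Conclusion.** Lemma 4.1(b), (11) and (13) give
$$\mathcal I\ge\frac1{22d}\Big(\frac{\beta^2}{4\delta^2}\Big)^{d-2}.$$
Choose $\delta^2=44/\kappa\le1/4$ and $s=\alpha(T-1)$, which corresponds to $\eta_j=1-1/T$. Then $s\ge\omega/4$ and so $\beta\ge\omega/6$. Consequently $\beta^2/(4\delta^2)\ge\omega^2\kappa/6336$. ∎

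### C.3 Proof of Theorem 4.3

A uniform weighting has $\sigma_{\min}(X^\top M_2X)\ge1/(nR(X))$ by Lemma 2.1. The upper bound thus follows from Theorem 3.2. For the lower bound we use the design (6) with $\pi_j=1/(d-1)$, so that $M_2=I/(d-1)$.

**Conditioning.** Form a graph on $\{1,\dots,d\}$. The row $a_j$ is the edge $\{1,j\}$, the row $b_j$ with $j\ge3$ is the edge $\{j-1,j\}$, and $b_2$ is a loop at $1$.

The edges of a basis connect all vertices. Otherwise, the indicator vector of a component not containing $1$ would be orthogonal to the whole basis. Having $d$ edges, the basis also contains a cycle. This is either the loop $b_2=e_1$ or a cycle $a_i,b_{i+1},\dots,b_j,a_j$ with $2\le i<j$, for which
$$a_i+b_{i+1}+\dots+b_j-a_j=(j-i)(1-\theta)e_1.$$
In both cases, the coefficients of $e_1$ have $\ell^1$-norm at most $6$. Each non-loop edge of the basis then represents $\delta e_j$ or $\delta(e_j-e_{j-1})$ with $\ell^1$-norm at most $7$. Summing along a path from $1$ to $j$ represents $e_j$ with $\ell^1$-norm at most $7d/\delta$. Therefore
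$$R(X)\le49d^3/\delta^2,\qquad\kappa(X)\le196d^2/\delta^2.\tag{14}$$

**Residuals.** Put $t_j=(\theta/2)^{j-3}$ for $3\le j\le d$, and $t_{d+1}=0$. Define
$$r_2=\Big(t_3,\ -(1-\theta)\sum_{j=3}^dt_j\Big),\qquad r_j=(t_{j+1}-t_j,\ t_j)\quad(j\ge3).$$
For $j\ge3$, let $v_j=b_j-a_j=-\theta e_1-\delta e_{j-1}$. Then $X_j^\top r_j=t_{j+1}a_j+t_jv_j$, and
$$\sum_{j=2}^dX_j^\top r_j=\sum_{j=3}^dt_j\big(a_{j-1}+v_j-(1-\theta)e_1\big)=0.$$
Thus (3) holds.

**Reuse probabilities.** Set $w_1=0$, $w_2=1/\delta$ and $s_2=0$. For $j\ge3$ we require $X_jz_j=0$, or equivalently $v_j^\top z_j=a_j^\top z_j=0$. These equations read
$$\delta w_{j-1}=s_j\big[(\theta^2+\delta^2)t_j-\theta t_{j+1}\big],\qquad \delta w_j=s_j\big[\theta t_j-(1+\delta^2)t_{j+1}\big].$$
We have $0\le t_{j+1}\le\theta t_j/2$ and $\delta\le\theta\le1/2$. The first bracket therefore lies in $[\theta^2t_j/2,\ 2\theta^2t_j]$, and the second in $[3\theta t_j/8,\ \theta t_j]$. The equations determine $s_j>0$ and $w_j>0$ successively, with
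$$\frac1{6\theta}\le\frac{w_j}{w_{j-1}}\le\frac2\theta,\qquad s_j\le\frac{2\delta w_{j-1}}{\theta^2t_j}\le\Big(\frac2\theta\Big)^{2(j-2)}.\tag{15}$$

The labels in (4) are $y_2=r_2+(1,0)$ and $y_j=r_j$ for $j\ge3$. Hence $0<\|y\|^2\le4+1+2\sum_jt_j^2\le8$. No vector $X_j^\top r_j$ has a component along $e_d$, so the last coordinate of $\bar z$ is $w_d$. Lemma 4.1(b), (14) and (15) give
$$\mathcal I\ge\frac{(6\theta)^{-2(d-2)}}{392\,d^3}.\tag{16}$$

**Conclusion.** Let $\sigma=\gamma(T-1)/(4d)$, and choose
$$\delta=\frac{14d}{\sqrt\kappa},\qquad\theta=\max\big\{\delta,\ 2\sigma^{-1/(2d-4)}\big\},$$
with $\theta=\infty$ if $T=1$.

If $\theta\le1/2$, then (14) and (15) give $\kappa(X)\le\kappa$ and $s_j\le\sigma\le\alpha(T-1)$. The example is admissible, so (16) bounds $\mathcal I_{\rm unif}(\kappa,T)$ from below. If $\theta>1/2$, the right-hand side of (16) is less than one, and the same lower bound holds trivially. In both cases,
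$$\theta^{-2(d-2)}=\min\left\{\Big(\frac\kappa{196d^2}\Big)^{d-2},\ \frac{\gamma(T-1)}{4^{d-1}d}\right\}.$$
Combining this with $\mathcal I_{\rm unif}\ge1$ and $1+\gamma T\le3+\gamma(T-1)$ proves the theorem. ∎

### C.4 Proof of Theorem 4.4

Reversing the order of the independent weights shows that $Z_k$ in (8) has the law of $\sum_{l\le k}\Pi_{l-1,1}^\top\xi_l$. The $\xi_l$ are bounded, so this series converges in $L^2$ by Lemma D.2. For every $\gamma\in(0,2)$, the laws $\hat\mu_k$ therefore converge weakly to a unique stationary law, whatever the initialization.

(a) Start from $\hat w_1=\hat w$ and apply Theorem 3.1 with $w=\hat w$. All iterates lie in the stated closed ball, and hence so does $\mathcal S$.

(b) Take the design (5) with $\delta^2=44/\kappa$. Let $w$, $y$ and the reuse chain be those of Appendix C.2 for $s=1$, and set $Y=y$. The data do not depend on the step-size.

Under independent uniform sampling, each batch has positive probability. By stationarity, a step on any batch maps $\mathcal S$ into itself. Iterates that start in $\mathcal S$ and follow the reuse chain thus remain in $\mathcal S$. By Lemma 4.1(a), the closed convex hull of $\mathcal S$ contains $w$. It also contains the mean of $\hat\mu_\infty$, which is the ordinary least squares solution $\hat w$.

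By (11), (13) and $\|y\|^2\le2$,
$$\|\hat w\|\le\frac{\sqrt{22d}}\delta,\qquad w_d\ge\frac{(6\delta)^{-(d-2)}}\delta,\qquad R(X)\|Y-X\hat w\|^2\le\frac{22d}{\delta^2}.$$
For $\kappa\ge10^6$ we have $(6\delta)^{-(d-2)}\ge17^{d-2}\ge2\sqrt{22d}$. Hence $\mathrm{diam}(\mathcal S)\ge\|w-\hat w\|\ge w_d/2$, and
$$\mathrm{diam}(\mathcal S)^2\ge\frac1{4\delta^2}\Big(\frac\kappa{1584}\Big)^{d-2}.$$
This implies the stated bound. Since the diameter is positive, part (a) shows that $Y\ne X\hat w$. ∎

## D Auxiliary Results

Both lemmas assume $\|X\|=1$.

### D.1 A One-Step Estimate

**Lemma D.1.** *Let $0\preceq W\preceq\gamma I$, $r=Xu-y$, $\Delta=X^\top Wr$ and $\mathcal E=r^\top Wr$. Then $\|\Delta\|^2\le\gamma\mathcal E$ and*
$$\|u\|^2-\|u-\Delta\|^2\ \ge\ g\mathcal E-2\|y\|\sqrt{\gamma\mathcal E}\ \ge\ -\gamma\|y\|^2/g.$$

*Proof.* We have $\|\Delta\|^2\le\|Wr\|^2\le\gamma\mathcal E$ and $u^\top\Delta=(r+y)^\top Wr\ge\mathcal E-\|y\|\sqrt{\gamma\mathcal E}$. Inserting both into $2u^\top\Delta-\|\Delta\|^2$ gives the first inequality. Minimizing over $\mathcal E\ge0$ gives the second. ∎

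### D.2 Contraction of Markovian Products

**Lemma D.2.** *For a Markovian weighting with relaxation time at most $T$, let $\mu=\gamma\,\sigma_{\min}(X^\top M_2X)$ and $N=(1/g+2\gamma T)/\mu$. Then $N\ge2$ and*
$$\mathbb E\|\Pi_{k,1}\|_F^2\le d\exp\big(-k/(2N)\big).$$

*Proof.* The bound $N\ge2$ follows from $\mu\le\gamma$. We work in the space $L^2(\pi;\mathbb R^{d\times d})$, with norm $\|G\|_\pi^2=\mathbb E\|G(J_1)\|_F^2$. Let $P^*$ be the adjoint of the transition operator, and define
$$A(j)=\gamma X^\top D(j)^2X,\qquad(\mathcal BF)(j)=(I-A(j))\,F(j)\,(I-A(j)).$$
By the Markov property, $G_k(j)=\mathbb E[\Pi_{k,1}\Pi_{k,1}^\top\mid J_k=j]$ satisfies $G_k=\mathcal BP^*G_{k-1}$, with $G_0=I$.

Split an arbitrary $G$ into its mean $\bar G$ and its centered part $G^\circ$, and let $F=P^*G$. Then $F$ has mean $\bar G$, and $\|F-\bar G\|_\pi\le\lambda\|G^\circ\|_\pi$. We have $\|I-A\|\le1$, $(I-A)^2\preceq I-gA$ and $1-\lambda^2\ge1/T$. It follows that
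$$\Lambda:=\|G\|_\pi^2-\|\mathcal BF\|_\pi^2\ge\frac1T\|G^\circ\|_\pi^2+g\|A^{1/2}F\|_\pi^2.$$
The mean of $A$ is at least $\mu I$. The triangle and Cauchy–Schwarz inequalities therefore give
$$\sqrt\mu\,\|\bar G\|_F\le\|A^{1/2}\bar G\|_\pi\le\|A^{1/2}F\|_\pi+\sqrt\gamma\,\|G^\circ\|_\pi\le\sqrt{(1/g+\gamma T)\Lambda}.$$
Also $\|G^\circ\|_\pi^2\le T\Lambda\le\gamma T\Lambda/\mu$. Adding the two estimates yields $\|G\|_\pi^2\le N\Lambda$, so $\mathcal BP^*$ has norm at most $\sqrt{1-1/N}$. Finally,
$$\mathbb E\|\Pi_{k,1}\|_F^2=\mathbb E\,\mathrm{Tr}\,G_k(J_k)\le\sqrt d\,\|G_k\|_\pi\le d\,(1-1/N)^{k/2}\le d\exp\big(-k/(2N)\big).\qquad∎$$
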